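# Mixed quasi-variational inequalities in ℝⁿ with non-Lipschitz operators: how often error bounds fail

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study set-valued mixed quasi-variational inequalities on a compact convex subset of $\mathbb R^n$. The operator is $\alpha$-strongly monotone, upper semicontinuous, convex-valued and bounded by $M$, but need not be Lipschitz. The proximal maps depend on the state with Lipschitz constant $k\le1$. We translate the constraints, within the domain, by a uniformly distributed vector of norm at most $r\le M/(7\alpha)$.

For $n\ge2$, consider the event that uniqueness fails or that the residual error bound needs a constant larger than $\lambda\ge1$. Its worst-case probability equals $\min\{1,\frac{nM}{\alpha r}(k^2+\lambda^{-2})\}$ up to absolute factors. We prove a corresponding result for the regularized gap function.

An error bound for the distance to the whole solution set holds almost surely. However, for fixed $n\ge4$ and $k>0$, the worst-case tail of its constant lies between multiples of $(\log\lambda)^{-2}$ and $(\log\lambda)^{-1/4}$. For $k=0$ this tail has order $\lambda^{-2}$.

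**MSC:** 49J40; 49J53; 90C31; 90C33

**Keywords:** error bounds; quasi-variational inequality; strongly monotone mapping; regularized gap function; natural residual

## 1 Introduction

Error bounds for quasi-variational inequalities usually require the constraints to move slowly in comparison with the Lipschitz constant of the operator. This requirement excludes operators with jumps, such as the subdifferentials of nonsmooth functions. We ask how much of the theory remains without it.

Throughout, $\Omega\subset\mathbb R^n$ is nonempty, compact and convex. Khan, Iqbal and Shehu [1] considered the *set-valued mixed quasi-variational inequality problem* (SVMQVIP). Writing $F(x)$ for their set $\{A(u,u):u\in T(x)\}$, it asks for $x\in K(x)$ and $v\in F(x)$ with
$$\langle v,y-x\rangle+f(x,y)-f(x,x)\ge0,\quad\forall y\in K(x).\tag{1.1}$$
Let $g_x$ be the sum of $f(x,\cdot)$ and the indicator function of $K(x)$, and let $P_x^\theta$ be the proximal map of $\theta g_x$. Our standing assumptions are as follows.

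**(A1)** $F:\Omega\to2^{\mathbb R^n}$ has closed graph and nonempty convex values. For all $v\in F(x)$ and $\tilde v\in F(\tilde x)$, we have $\|v\|\le M$ and $\langle v-\tilde v,x-\tilde x\rangle\ge\alpha\|x-\tilde x\|^2$, where $\alpha,M>0$.

**(A2)** Each $g_x$ is proper, convex and lower semicontinuous. For some $k\in[0,1]$,
$$\|P_x^\theta(z)-P_{\tilde x}^\theta(z)\|\le k\|x-\tilde x\|,\quad\forall x,\tilde x\in\Omega,\ z\in\mathbb R^n,\ \theta>0.$$

Condition (A2) is the proximal hypothesis of [1, Theorem 2.2], without the smallness requirement on $k$ (see Remark 2.1). Translating $g_x$ by $t\in\mathbb R^n$ gives the problem of finding $x\in\Omega$ and $v\in F(x)$ with
$$-v\in\partial g_x(x-t).\tag{1.2}$$
For $t=0$ this is (1.1). Let $S(t)$ be the set of its solutions $x$. We call $t$ *admissible* if $K(x)+t\subset\Omega$ for all $x\in\Omega$, and we call $x$ *feasible* if $g_x(x-t)<\infty$. The natural residual and, for feasible $x$, the regularized gap function are
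$$R_t(x,v,\theta)=x-t-P_x^\theta(x-t-\theta v),$$
$$G_{t,\theta}(x,v)=\max_y\Big\{\langle v,x-y\rangle+g_x(x-t)-g_x(y-t)-\frac{\|x-y\|^2}{2\theta}\Big\}.$$

If $g_x$ does not depend on $x$, then (1.2) is a *mixed variational inequality* and $k=0$. Its solution $x_t$ satisfies
$$\|x-x_t\|\le\sqrt{\frac{G_{t,\theta}(x,v)}{\alpha-1/(2\theta)}},\qquad\theta>\frac1{2\alpha},\tag{1.3}$$
at all feasible $x$, with no Lipschitz assumption; see [2–4] for this function and bounds of this type. The natural residual and the $D$-gap function need not give error bounds in this generality [4, 5].

If $f=0$ and $F$ is single-valued, then (1.1) is a *quasi-variational inequality*. When $F$ is $L$-Lipschitz, Nesterov and Scrimali [6] proved unique solvability for $k<\alpha/L$, and error bounds were obtained in [1, 7]. For moving sets and gradient operators, Wachsmuth [8] weakened the condition to $k<2\sqrt{\alpha L}/(\alpha+L)$. He also showed that both thresholds are sharp. Both tend to zero as $L\to\infty$.

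Theorem 3.2 of [1] asserts (1.3) for the general problem (1.1) without Lipschitz continuity. Its proof uses $x_0\in K(x)$ and $x\in K(x_0)$, where $x_0$ is a solution, and neither inclusion need hold. Any example with two solutions contradicts the assertion, so one can only hope to recover it for most data.

We determine how large the exceptional data sets can be, in the spirit of smoothed analysis [9]. For admissible $t$, let $\Lambda(t)\in[0,\infty]$ be the least constant such that
$$\operatorname{dist}(x,S(t))\le\Lambda(t)\,\|R_t(x,v,1/\alpha)\|,\quad\forall x\in\Omega,\ v\in F(x).$$
Fix $n,\alpha,M,k$ and $0<r\le M/(7\alpha)$. Let $\mathcal C$ be the class of problems satisfying (A1) and (A2) for which every $t$ with $\|t\|\le r$ is admissible. The restriction on $r$ is mild, since admissibility already forces $r\le M/\alpha$. Let $\mathbb P$ be the uniform distribution on this ball, and put $\Gamma=nM/(\alpha r)$. We prove the following, where $\asymp$ denotes equality up to absolute factors.

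1. For $n\ge2$ and $\lambda\ge1$,
$$\sup_{\mathcal C}\mathbb P\{S(t)\text{ is not a singleton, or }\Lambda(t)>\lambda\}\asymp\min\{1,\Gamma(k^2+\lambda^{-2})\}.\tag{1.4}$$
2. Let $n\ge2$ and $0<k\le\varepsilon\le1/2$. Multiply the right side of (1.3) by $1+\varepsilon$. The worst-case probability that this bound fails for some $x,v,\theta$ is $\asymp\min\{1,\Gamma k^2/\varepsilon^2\}$.
3. For $n\ge4$, $k>0$ and large $\lambda$,
$$c(\log\lambda)^{-2}\le\sup_{\mathcal C}\mathbb P\{\Lambda(t)>\lambda\}\le C(\log\lambda)^{-1/4},\tag{1.5}$$
where $c,C>0$ depend only on $n$, $k$ and $M/(\alpha r)$.

Thus the bound asserted in [1] is nearly true outside a set of order $k^2$, and this order is optimal. Passing to the solution set removes the exceptional set up to measure zero, but no polynomial tail survives. We do not determine the exact power of the logarithm in (1.5), or the true tail for $k>0$ and $n=2,3$.

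The qualitative background is the almost everywhere differentiability of monotone maps [10, 11]. Quantitative estimates for convex functions, with dimensional constants, appear in [12]. Other borrowed techniques are credited where they are used.

Section 2 parametrizes the solutions by a nonexpansive map and proves a dimension-free estimate for such maps. Section 3 derives the error bounds, and Section 4 gives matching examples. Section 5 proves (1.5).

## 2 Preliminaries and basic facts

We write $|E|$ for Lebesgue measure, $\mathbb B(s,\varrho)$ for a closed ball, and $N_\Omega$ for the normal cone. For a nonnegative integrable function $\omega$ of bounded variation, $V(\omega)$ denotes the total variation of its gradient. The density of $\mathbb P$ has $V(\omega)=n/r$. Note that (A1) gives $\operatorname{diam}\Omega\le2M/\alpha$.

**Lemma 2.1** *Let $x,\tilde x\in\Omega$ and $\zeta\in\partial g_{\tilde x}(p)$. Then $\zeta\in\partial g_x(q)$ for some $q$ with $\|q-p\|\le k\|x-\tilde x\|$.*

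*Proof* Since $p=P^\theta_{\tilde x}(p+\theta\zeta)$, the point $q_\theta=P_x^\theta(p+\theta\zeta)$ is within $k\|x-\tilde x\|$ of $p$. Moreover, $\zeta+(p-q_\theta)/\theta\in\partial g_x(q_\theta)$. Take a cluster point as $\theta\to\infty$ and use that the graph of $\partial g_x$ is closed. □

**Remark 2.1** Only large $\theta$ were used. The lemma in turn gives (A2) for every $\theta$: apply the nonexpansive map $I-P_x^\theta$ to $p+\theta\zeta$ and $q+\theta\zeta$. Hence it suffices to assume (A2) for large $\theta$, as in [1].

**Lemma 2.2** *Let $t$ be admissible. Then $S(t)\ne\emptyset$. Also, for each $x\in\Omega$ there are $\hat x\in\Omega$ and $\hat v\in F(\hat x)$ with $-\hat v\in\partial g_x(\hat x-t)$.*

*Proof* Apply Kakutani's theorem on $\Omega\times\mathbb B(0,M)$ to $(z,v)\mapsto\{t+P_z^1(z-t-v)\}\times F(z)$. For the second claim, replace $P^1_z$ by $P_x^1$. □

The map $S$ has closed graph, because $R_t(x,v,1)$ is continuous in $(t,x,v)$. Consequently, the events in (1.4) and (1.5) are Borel sets.

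**Definition 2.1** A quadruple $(t,b,x,w)$ is a *perturbed solution* if
$$x\in\Omega,\qquad w+b\in F(x)+N_\Omega(x),\qquad-w\in\partial g_x(x-t).$$

If $v\in F(x)$ and $R=R_t(x,v,\theta)$, then the optimality condition for the proximal map shows that
$$(t+R,\ R/\theta,\ x,\ v-R/\theta)\ \text{ is a perturbed solution.}\tag{2.1}$$
If $(t,0,x,w)$ is a perturbed solution and $t$ is admissible, then $x\in S(t)$. Indeed, each $\zeta\in N_\Omega(x)$ satisfies $\langle\zeta,y-x\rangle\le0$ for $y\in K(x)+t$, so it can be dropped from the subgradient inequality.

The next lemma is a variant of Minty's parametrization [13]. The symbol $\Delta$ denotes the difference of corresponding quantities.

**Lemma 2.3** *Any two perturbed solutions satisfy*
$$\langle\Delta t,\Delta w\rangle+\langle\Delta b,\Delta x\rangle\ge\alpha\|\Delta x\|^2-k\|\Delta x\|\|\Delta w\|.\tag{2.2}$$
*Fix $\delta>0$ with $\delta\ge k$, and put*
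$$W=\delta^2w/\alpha,\qquad X=\delta x,\qquad s=t+W,\qquad c=\delta b/\alpha.$$
*Then each $(s,c)\in\mathbb R^{2n}$ arises from exactly one perturbed solution, and*
$$\|\Delta s-\Delta W\|^2+\|\Delta c-\Delta X\|^2\le\|\Delta s\|^2+\|\Delta c\|^2.\tag{2.3}$$

*Proof* Lemma 2.1 and the monotonicity of $\partial g_x$ give $\langle\Delta w,\Delta x-\Delta t\rangle\le k\|\Delta x\|\|\Delta w\|$. Strong monotonicity gives $\langle\Delta w+\Delta b,\Delta x\rangle\ge\alpha\|\Delta x\|^2$. Subtracting yields (2.2).

Multiply (2.2) by $\delta^2/\alpha$ and add $\|\Delta W\|^2$. We obtain
$$\langle\Delta s,\Delta W\rangle+\langle\Delta c,\Delta X\rangle\ge\|\Delta X\|^2-\|\Delta X\|\|\Delta W\|+\|\Delta W\|^2\ge\tfrac12\big(\|\Delta X\|^2+\|\Delta W\|^2\big).$$
This is (2.3), and it implies uniqueness.

For existence, let $\rho=\delta^2/\alpha$ and $w(x)=\rho^{-1}\big(P_x^\rho(x-s)-(x-s)\big)$. This function is continuous, and $-w(x)\in\partial g_x(x-s+\rho w(x))$. By Kakutani's theorem, the map
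$$(x,v)\mapsto\{\operatorname{Proj}_\Omega(x-v+w(x)+b)\}\times F(x)$$
has a fixed point. There $w(x)+b-v\in N_\Omega(x)$. Set $t=s-\rho w(x)$. □

For any map $(s,c)\mapsto(W,X)$ on $\mathbb R^{2n}$ satisfying (2.3), put $\Phi(s)=s-W(s,0)$. Then $\Phi$ and $X(\cdot,0)$ are nonexpansive, and
$$\|W(s,c)-W(s,0)\|\le\|c\|,\qquad\|X(s,c)-X(s,0)\|\le2\|c\|.\tag{2.4}$$
Error bounds therefore reduce to the inversion of a nonexpansive map. Below, $H_\tau$ denotes convolution with the Gaussian law $N(0,\tau I)$.

**Lemma 2.4** *Let $W:\mathbb R^n\to\mathbb R^n$ be bounded, Lipschitz and monotone, and put $\nu=\operatorname{div}W\ge0$. For every $s$, every unit vector $e$ and every $\tau>0$,*
$$\langle W(s+\sqrt\tau e)-W(s),e\rangle\le13\sqrt\tau\,H_\tau\nu(s).$$

*Proof* We may assume that $s=0$, $\tau=1$ and $e=(1,0)\in\mathbb R\times\mathbb R^{n-1}$. Write $W=(W_1,W_2)$ accordingly. For a standard Gaussian vector $Z$ in $\mathbb R^{n-1}$, put
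$$p(a)=\mathbb EW_1(a,Z),\qquad\chi(a)=\mathbb E\langle W_2(a,Z),Z\rangle.$$
Subtracting a constant from $W$, assume that $p(0)=0$. By monotonicity, $p$ is nondecreasing and $\chi\ge0$. Hence $\Theta(a)=ap(a)+\chi(a)\ge0$. Gaussian integration by parts gives $\int\Theta\,d\gamma=H_1\nu(0)$, where $\gamma=N(0,1)$.

Averaging the monotonicity inequality between $(a,Z)$ and $(a_0,0)$ gives
$$(a-a_0)W_1(a_0,0)\le(a-a_0)p(a)+\chi(a).$$
Thus $(a-1)W_1(e)\le\Theta(a)$ for $a>1$, and $-|a|W_1(0)\le\Theta(a)$ for $a<0$. Integrate over these two half-lines. Both $\int_{a>1}(a-1)\,d\gamma=0.0833\ldots$ and $\int_{a<0}|a|\,d\gamma$ exceed $1/13$, so $W_1(e)-W_1(0)\le13\int\Theta\,d\gamma$. □

The following proof uses Garsia's argument for the maximal ergodic theorem [14]. Applying that theorem to the heat semigroup in order to control dimensional constants goes back to Stein and Strömberg [15].

**Lemma 2.5** *In Lemma 2.4, suppose that $\|W\|\le m$, where $m>0$. Let*
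$$\Sigma=\{s:\ \langle W(s+h)-W(s),h\rangle>\tfrac12\|h\|^2\text{ for some }h\}.$$
*Then $\int_\Sigma\omega\le216\,mV(\omega)$ for every nonnegative $\omega\in C_c^\infty(\mathbb R^n)$.*

*Proof* Every $h$ in the definition satisfies $0<\|h\|<4m$. For an integer $J\ge1$, set
$$\tau=16m^2/J,\qquad q=1-1/(4J),\qquad\mathcal H=qH_\tau.$$
Let $\Sigma_J$ consist of the points of $\Sigma$ for which $h$ can be chosen with $\|h\|^2\ge\tau$. These open sets increase to $\Sigma$.

Take $s\in\Sigma_J$ with such an $h$, and let $j=\lceil\|h\|^2/\tau\rceil\le J$. For $j\le i<2j$ we have $\|h\|\le\sqrt{i\tau}\le2\|h\|$ and $q^i\ge1/2$. Monotonicity along the direction of $h$ and Lemma 2.4 give $\mathcal H^i\nu(s)>1/104$. Consequently, the bounded nonnegative function
$$U=\max_{0\le l\le2J}\ \sum_{0\le i<l}\mathcal H^i\big(\nu-\tfrac1{208}\big)$$
is positive on $\Sigma_J$.

Where $U>0$, we have $U\le\nu-\frac1{208}+\mathcal HU$. Therefore, on all of $\mathbb R^n$,
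$$\mathbf 1_{\{U>0\}}\big(\nu-\tfrac1{208}\big)\ge U-\mathcal HU.$$
Put $\tilde\omega=(1-q)\sum_{i\ge0}\mathcal H^i\omega$. Since $\mathcal H$ is symmetric and $\tilde\omega-\mathcal H\tilde\omega=(1-q)\omega\ge0$, integration against $\tilde\omega$ yields
$$\int_{\Sigma_J}\tilde\omega\le208\int\nu\tilde\omega=-208\int\langle W,\nabla\tilde\omega\rangle\le208\,mV(\omega).$$

A standard Gaussian vector $Z$ satisfies $\mathbb E|\langle z,Z\rangle|\le\|z\|$ for every $z$. Hence $\|H_{i\tau}\omega-\omega\|_1\le\sqrt{i\tau}\,V(\omega)$. By Jensen's inequality,
$$\|\tilde\omega-\omega\|_1\le\sqrt{\tau q/(1-q)}\,V(\omega)\le8mV(\omega).$$
Add the last two displayed bounds and let $J\to\infty$. □

**Lemma 2.6** *Let $\Phi:\mathbb R^n\to\mathbb R^n$ be nonexpansive, with $\|\Phi(s)-s\|\le m$ for all $s$, where $m>0$. There is an open set $E$ with the following properties.*

(i) *$\int_E\omega\le220\,mV(\omega)$ for every nonnegative integrable $\omega$ of bounded variation.*

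(ii) *For each $t\notin E$ there is $s_0$ such that $\Phi(s_0)=t$ and $\|s-s_0\|\le2\|\Phi(s)-t\|$ for all $s$.*

*Proof* The map $W=I-\Phi$ satisfies the assumptions of Lemma 2.5. Put $\Phi_a=I-aW$ for $0\le a\le1$. For $s_0\notin\Sigma$ and all $s$,
$$\langle\Phi_a(s)-\Phi_a(s_0),s-s_0\rangle\ge\tfrac12\|s-s_0\|^2.$$
Thus each $\Phi_a$ is injective off $\Sigma$, and (ii) holds for $E=\mathbb R^n\setminus\Phi(\mathbb R^n\setminus\Sigma)$. This set is open, since $\Phi$ is proper.

By approximation, it suffices to prove (i) for nonnegative $\omega\in C_c^\infty$. Let $Y$ be the set of points outside $\Sigma$ at which $W$ is differentiable and $\nu\le1/2$. The eigenvalues $\beta_i$ of $DW$ have nonnegative real parts with sum $\nu$. Hence, on $Y$,
$$|\det D\Phi_a|\ge\prod_i(1-\operatorname{Re}\beta_i)\ge1-\nu\ge\tfrac12.$$
The area formula and injectivity give
$$\int_Y|\omega\circ\Phi-\omega|\le m\int_0^1\!\!\int_Y\|\nabla\omega(\Phi_a(s))\|\,ds\,da\le2mV(\omega).$$
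Also, $\mathbf 1_Y(1-\nu)\ge1-\mathbf 1_\Sigma-2\nu$ almost everywhere, and $\int\nu\omega\le mV(\omega)$. Using the area formula again, together with Lemma 2.5, we get
$$\int_{\Phi(Y)}\omega\ge\int_Y(\omega\circ\Phi)(1-\nu)\ge\int\omega-(216+2+2)\,mV(\omega).$$
Since $\Phi(Y)\cap E=\emptyset$, this proves (i). □

## 3 Residual and regularized gap functions for SVMQVIP (1.2)

We first treat the residual. The result applies to every density of bounded variation, and its constant does not depend on $n$.

**Theorem 3.1** *Assume (A1) and (A2). Let $\lambda\ge1$ and $k\lambda\le2$. There is an open set $E_\lambda$ such that*
$$\int_{E_\lambda}\omega\le\frac{1760\,M}{\alpha\lambda^2}\,V(\omega)\tag{3.1}$$
*for every probability density $\omega$ of bounded variation, and such that the following holds. For each admissible $t\notin E_\lambda$, problem (1.2) has a unique solution $x_t$, and*
$$\|x-x_t\|\le\Big(\lambda+\frac4{\alpha\theta}\Big)\|R_t(x,v,\theta)\|,\quad\forall x\in\Omega,\ v\in F(x),\ \theta>0.\tag{3.2}$$

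*Proof* We may assume that an admissible $t$ exists. Use Lemma 2.3 with $\delta=2/\lambda$, retaining only the perturbed solutions with $\|w\|\le2M$. By (2.3), the map $(s,c)\mapsto\frac12(W,X)$ is firmly nonexpansive.

A firmly nonexpansive map on a nonempty subset of a Hilbert space has a firmly nonexpansive extension to the whole space, with values in the closed convex hull of its range [16]. We thus obtain a map on $\mathbb R^{2n}$ that satisfies (2.3) and
$$\|W\|\le m:=8M/(\alpha\lambda^2).$$
Let $E_\lambda$ be the set given by Lemma 2.6 for the corresponding $\Phi$. Then (3.1) holds.

Let $t\notin E_\lambda$ be admissible, and take $s_0$ from Lemma 2.6. A solution $x_t$ exists by Lemma 2.2. Let $v_t\in F(x_t)$ be its multiplier in (1.2). The quadruple $(t,0,x_t,v_t)$ was retained, and its parameter $s$ satisfies $\Phi(s)=t$. Hence $s=s_0$ and $\delta x_t=X(s_0,0)$, which proves uniqueness.

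We claim that every perturbed solution $(t',b,x,w)$ with $w+b\in F(x)$ satisfies
$$u:=\|x-x_t\|\le\lambda\|t'-t\|+4\|b\|/\alpha.\tag{3.3}$$
If $\|w\|\le2M$, let $(s,c)$ be its parameters. By (2.4),
$$\delta u\le2\|c\|+\|s-s_0\|\le2\|c\|+2\|\Phi(s)-t\|\le4\|c\|+2\|t'-t\|,$$
which is (3.3).

If $\|w\|>2M$, then $\|b\|>M$ and $\|w-v_t\|\le3\|b\|$. Now (2.2) and $k\le1$ give
$$\alpha u^2\le3\|b\|\|t'-t\|+4\|b\|u.$$
If $u>4\|b\|/\alpha$, division by $\alpha u$ yields $u\le\frac34\|t'-t\|+4\|b\|/\alpha$. So (3.3) holds in this case too.

Applying (3.3) to (2.1) proves (3.2). □

For $\theta>\psi>0$, define the $D$-gap function as $D_{t,\theta,\psi}=G_{t,\theta}-G_{t,\psi}$, following [3]. The term $g_x(x-t)$ cancels, so the difference is defined for all $x\in\Omega$. Inserting each maximizer into the other maximum gives the known estimate
$$\frac{\theta-\psi}{2\theta\psi}\|R_t(x,v,\psi)\|^2\le D_{t,\theta,\psi}(x,v)\le\frac{\theta-\psi}{2\theta\psi}\|R_t(x,v,\theta)\|^2.\tag{3.4}$$

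**Corollary 3.1** *In the setting of Theorem 3.1, for admissible $t\notin E_\lambda$, $x\in\Omega$ and $v\in F(x)$,*
$$\|x-x_t\|\le\Big(\lambda+\frac4{\alpha\psi}\Big)\sqrt{\frac{2\theta\psi}{\theta-\psi}}\sqrt{D_{t,\theta,\psi}(x,v)}.$$

We next recover (1.3) with nearly the same constant.

**Theorem 3.2** *Assume (A1) and (A2), and let $0<k\le\varepsilon\le2$. For every admissible $t\notin E_{\varepsilon/k}$, every feasible $x\in\Omega$, every $v\in F(x)$ and every $\theta>1/(2\alpha)$,*
$$\|x-x_t\|\le(1+\varepsilon)\sqrt{\frac{G_{t,\theta}(x,v)}{\alpha-1/(2\theta)}}.\tag{3.5}$$
*For problems in $\mathcal C$, the excluded set has probability at most $1760\,\Gamma k^2/\varepsilon^2$.*

*Proof* Take $\hat x$ and $\hat v$ from Lemma 2.2. Choosing $y=\hat x$ in the maximum gives
$$G_{t,\theta}(x,v)\ge\langle v-\hat v,x-\hat x\rangle-\frac{\|x-\hat x\|^2}{2\theta}\ge\Big(\alpha-\frac1{2\theta}\Big)\|x-\hat x\|^2.$$
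By Lemma 2.1, $(t',0,\hat x,\hat v)$ is a perturbed solution for some $t'$ with $\|t'-t\|\le k\|x-\hat x\|$. Hence (3.3), with $\lambda=\varepsilon/k$, gives $\|\hat x-x_t\|\le\varepsilon\|x-\hat x\|$. The triangle inequality proves (3.5), and (3.1) gives the probability. □

**Remark 3.1** The upper bound in (1.4) follows for $\lambda\ge8$ by applying Theorem 3.1 with $\min\{\lambda/2,2/k\}$ in place of $\lambda$. For $\lambda<8$ it is trivial, because $\Gamma\ge7$.

**Remark 3.2** These results also add to the Lipschitz theory. If $F$ is $L$-Lipschitz and $M$ is comparable to $Lr$, then uniqueness and (3.5), for fixed $\varepsilon$, hold with high probability when $k\ll\sqrt{\alpha/(nL)}$. For $L/\alpha\gg n$ this goes beyond the worst-case threshold $k<\alpha/L$ of [1, 6, 8].

## 4 Lower bounds for the exceptional sets of SVMQVIP (1.2)

All our examples have a common form. Let $1\le d\le n/2$, and write $x=(x',x'')\in\mathbb R^{n-d}\times\mathbb R^d$. Let $\pi x'$ consist of the first $d$ coordinates of $x'$. Put
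$$\ell=\frac M{7\alpha},\qquad\mu=\frac{\alpha\ell}{\sqrt d},\qquad\Omega=\{x:\|x'\|\le3\ell,\ \|x''\|\le4\ell\}.$$
Choose a $k$-Lipschitz map $\varphi:\mathbb R^d\to\mathbb R^d$ with $\varphi(0)=0$. Choose also a maximal monotone operator $B$, defined on all of $\mathbb R^2$, with values in $[-\mu,\mu]^2$. Let $\mathbf B$ act as $B$ on each pair $(x'_j,x''_j)$, $j\le d$, and as zero on the other coordinates. Define
$$f=0,\qquad F(x)=\alpha x+\mathbf B(x),\qquad K(x)=\{y:\|y'\|\le2\ell,\ y''=\varphi(\pi x')\}.\tag{4.1}$$

The values of $F$ on $\Omega$ have norm at most $(5+\sqrt2)\alpha\ell\le M$, so (A1) holds. For a closed convex set $C$ we have $\operatorname{Proj}_{C+p}(z)=z-(I-\operatorname{Proj}_C)(z-p)$, which is nonexpansive in $p$. This gives (A2). Every $t$ with $\|t\|\le\ell$ is admissible, so (4.1) belongs to $\mathcal C$.

Suppose that $v\in F(x)$ and $v'=0$. Then $|x'_j|\le\mu/\alpha$ for $j\le d$, and the other coordinates of $x'$ vanish. Hence $\|x'\|\le\ell$, and for $\|t\|\le\ell$ and all $\theta>0$,
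$$R_t(x,v,\theta)=\big(0,\ x''-\varphi(\pi x')-t''\big).\tag{4.2}$$
If $\varphi=\kappa I$ with $0\le\kappa\le k$, we therefore obtain a solution of (1.2) by choosing, independently for each $j\le d$, a root $\xi=x'_j$ of
$$0\in\alpha\xi+B_1(\xi,\kappa\xi+t''_j).\tag{4.3}$$
Here $B_1$ is the first component of $B$. It is bounded, upper semicontinuous and interval-valued, so a root always exists.

**Lemma 4.1** *Let $n\ge2$, $d=\lfloor n/2\rfloor$ and $\zeta>0$. Then*
$$\mathbb P\{|t''_j|<\mu\zeta/\alpha\text{ for some }j\}\ge\tfrac1{1512}\min\{1,\Gamma\zeta\}.$$

*Proof* Represent $t$ as $\varrho Z/\|Z\|$, with $Z$ standard Gaussian and $0\le\varrho\le r$. By the Paley–Zygmund inequality, $\|Z'\|^2\ge d/2$ with probability at least $1/12$. On this event, it suffices that $|Z''_j|<\ell\zeta/(\sqrt2r)$ for some $j$.

These $d$ events are independent of each other and of $Z'$. Each has probability $p\ge\frac13\min\{1,\ell\zeta/r\}$. The required probability is thus at least $\frac1{24}\min\{1,dp\}$. Since $d\ge n/3$, we have $d\ell/r\ge\Gamma/21$, and the claim follows. □

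**Theorem 4.1** *Let $n\ge2$, $0\le k\le1$ and $r\le M/(7\alpha)$. In each case below, there is a problem in $\mathcal C$ for which the stated event has probability at least $\frac1{1512}\min\{1,\Gamma\zeta\}$.*

(i) *For $k>0$ and $\zeta=k^2/4$: the set $S(t)$ has at least three points.*

(ii) *For $\lambda\ge1$ and $\zeta=\lambda^{-2}$: uniqueness fails or $\Lambda(t)>\lambda$.*

(iii) *For $0<k\le\varepsilon\le1/2$ and $\zeta=k^2/(2\varepsilon^2)$: uniqueness fails or (3.5) fails for $\theta=1/\alpha$.*

*Proof* Take $d=\lfloor n/2\rfloor$. By Lemma 4.1, it suffices to show that the event occurs whenever $|t''_j|<\mu\zeta/\alpha$ for some $j$. Fix such a $j$, and fix roots of (4.3) for the other indices.

(i) Let $\kappa=k$, and put
$$B=\partial\big(\mu|\xi_2-k\xi_1/2|\big),\qquad a=\frac{\mu k^2}{4\alpha}.\tag{4.4}$$
The values of $B$ are $\mu\sigma(-k/2,1)$ with $\sigma\in\operatorname{Sign}(\xi_2-k\xi_1/2)$, where $\operatorname{Sign}=\partial|\cdot|$. Thus (4.3) becomes
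$$\xi=2a\sigma/k,\qquad\sigma\in\operatorname{Sign}(t''_j+a\sigma).$$
For $|t''_j|<a$, this holds with $\sigma=1$, $\sigma=-1$ and $\sigma=-t''_j/a$.

(ii) Let $\kappa=0$, and define $B$ by
$$B^{-1}(z)=\frac{(z_2,-z_1)}{\alpha\lambda}+N_{[-\mu,\mu]^2}(z).$$
The right side is maximal monotone with bounded domain, so $B$ is maximal monotone and defined everywhere. On the open square $O=\{\|\xi\|_\infty<\mu/(\alpha\lambda)\}$ we have $\alpha\lambda(-\xi_2,\xi_1)\in B(\xi)$. Hence, when the $j$th pair lies in $O$, we may take
$$v'_j=\alpha(x'_j-\lambda x''_j).$$

The pair $t''_j(\lambda,1)$ lies in $O$ and gives a solution. Move this pair by $h(\lambda,1)$, with $h\ne0$ small. We still have $v'=0$, so (4.2) gives $\|R_t\|=|h|$. The distance to the solution is $|h|\sqrt{1+\lambda^2}>\lambda|h|$.

(iii) Use the operator of (ii) with $\lambda=\varepsilon/k$, and let $\kappa=k$. The pair $t''_j(\lambda,1)/(1-\varepsilon)$ lies in $O$ and gives a solution. Move this pair by $h(1,k)$, with $h\ne0$ small. The new point $x$ is feasible, and the only nonzero entry of $v'$ is $\alpha(1-\varepsilon)h$. Every $y\in K(x)+t$ has $y''=x''$, so
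$$G_{t,1/\alpha}(x,v)\le\frac{\|v'\|^2}{2\alpha}=\frac\alpha2(1-\varepsilon)^2h^2.$$
The right side of (3.5) is then at most $(1-\varepsilon^2)|h|$, while its left side is at least $|h|$. □

**Remark 4.1** This completes the proof of statements 1 and 2 of Section 1. Taking $t=0$ in (i) contradicts Theorem 3.2 of [1] for every $k\in(0,1]$. It also contradicts Theorem 4.2 of [1] when the $D$-gap function is taken to be $G_\theta-G_\psi$.

## 5 Global error bounds for the solution set of SVMQVIP (1.2)

The term $k^2$ in (1.4) is forced by nonuniqueness. We now drop uniqueness and study $\Lambda(t)$ alone. In this section, $C$ denotes constants depending only on $n$.

We use Dorronsoro's theorem [17] in its standard local form. Let $\Phi:\mathbb R^n\to\mathbb R^n$ be nonexpansive. For a dyadic cube $Q$ with side $l_Q$, let $L_Q$ be the best affine approximation of $\Phi$ in $L^2(3Q)$, where $3Q$ is the closed concentric triple of $Q$. Then, for each dyadic cube $Q_0$,
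$$\sum_{Q\subset Q_0}l_Q^{-2}\int_{3Q}\|\Phi-L_Q\|^2\le C|Q_0|.\tag{5.1}$$
The separation of nearly singular cubes in the next proof follows an idea used by Jones [18].

**Lemma 5.1** *Let $\Phi$ be nonexpansive and $N\ge2$. Let $\mathcal E$ be the set of all $t$ for which there are $s\in\mathbb B(0,1)$ and $\varrho\in(0,1]$ with*
$$\|\Phi(s)-t\|\le\varrho/N,\qquad t\notin\Phi(\mathbb B(s,\varrho)).$$
*Then $\mathcal E$ has outer measure at most $C(\log N)^{-1/4}$.*

*Proof* Since $\mathcal E\subset\mathbb B(\Phi(0),2)$, we may assume that $N$ is large.

Let $z_Q$ be the center of $Q$. Orthogonal projection does not increase the $L^2(3Q)$ norm of $\Phi-\Phi(z_Q)$. By scaling and the equivalence of norms on affine maps, $L_Q$ and $\Phi-L_Q$ are therefore $C_0$-Lipschitz for some $C_0=C_0(n)\ge1$.

Let $p$ be an integer so large that $\eta:=C_0\sqrt n\,2^{-p}\le1$. We use only the dyadic cubes in $[-2,2)^n$ with sides $2^{-pi}$, $i\ge0$. Put
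$$Z_Q=\{z\in3Q:\|\Phi(z)-L_Q(z)\|>\eta l_Q\}.$$
By (5.1), $\sum_Q|Z_Q|\le C\eta^{-2}$. Call $s\in Q$ *typical for $Q$* if
$$\|\Phi(s)-L_Q(s)\|\le2\eta l_Q\quad\text{and}\quad|Z_Q|\le|Q|/2.$$
Call $Q$ *flat* if the linear part of $L_Q$ has a singular value smaller than $4\eta$.

(a) *Approximation errors.* Let $\Pi_Q$ be the projection onto $\mathbb B(0,\eta l_Q)$, and put $\Phi_Q=L_Q+\Pi_Q(\Phi-L_Q)$. This map is $2C_0$-Lipschitz and equals $\Phi$ on $3Q\setminus Z_Q$. Let $\mathcal E_Q$ be the union of $\Phi_Q(Z_Q)$ and the closed $\eta l_Q$-neighborhood of $\Phi(\{s\in Q:s\text{ is not typical for }Q\})$. We claim that
$$|\mathcal E_Q|\le C|Z_Q|.$$
This is clear for the first part of $\mathcal E_Q$, and for the second part when $|Z_Q|>|Q|/2$. Otherwise, choose a maximal $(\eta l_Q/C_0)$-separated set of nontypical points. The open balls of radius $\eta l_Q/(2C_0)$ around them are disjoint and lie in $Z_Q$. The balls of radius $2\eta l_Q$ around their images cover the second part. This proves the claim.

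(b) *Flat cubes.* If $s$ is typical for some flat cube, let $Q(s)$ be the largest such cube. Let $\mathcal S$ be the family of all cubes $Q(s)$.

Suppose that $Q(s)\subsetneq Q\in\mathcal S$. Then $s$ is not typical for $Q$, although $|Z_Q|\le|Q|/2$. Hence $\|\Phi(s)-L_Q(s)\|>2\eta l_Q$. Since $\operatorname{diam}Q(s)\le\eta l_Q/C_0$, we get $Q(s)\subset Z_Q$.

It follows that the sets $Q\setminus Z_Q$, $Q\in\mathcal S$, are disjoint, and so $\sum_{Q\in\mathcal S}|Q|\le2\cdot4^n$. Let $\mathcal E_0$ be the union, over $Q\in\mathcal S$, of the closed $3\eta l_Q$-neighborhoods of $L_Q(Q)$. By flatness, each has measure at most $C\eta|Q|$. Thus $|\mathcal E_0|\le C\eta$.

(c) *Counting scales.* Take $t\in\mathcal E\setminus\mathcal E_0$, with corresponding $s$ and $\varrho$. Let $Q\ni s$ satisfy $\varrho/(N\eta)\le l_Q\le\varrho$, so that $\|\Phi(s)-t\|\le\eta l_Q$. We show that $t\in\mathcal E_Q$.

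This is immediate if $s$ is not typical for $Q$. If $s$ is typical, then $Q$ is not flat, since otherwise $Q(s)\supset Q$ would put $t$ in $\mathcal E_0$. For every $z$,
$$\big\|t-\Pi_Q(\Phi(z)-L_Q(z))-L_Q(s)\big\|\le4\eta l_Q.$$
Therefore $z\mapsto L_Q^{-1}\big(t-\Pi_Q(\Phi(z)-L_Q(z))\big)$ maps $\mathbb B(s,l_Q)$ into itself. Brouwer's theorem gives a point $z$ in this ball with $\Phi_Q(z)=t$. Since $\Phi(z)\ne t$, we have $z\in Z_Q$, and again $t\in\mathcal E_Q$.

There are at least $p^{-1}\log_2N-2$ such cubes $Q$. Markov's inequality for $\sum_Q\mathbf 1_{\mathcal E_Q}$ now bounds the outer measure of $\mathcal E$ by
$$C\eta+\frac{C\eta^{-2}}{p^{-1}\log_2N-2}.$$
Choose $2^p$ comparable to $(\log N)^{1/3}$. The bound becomes $C(\log N)^{-1/3}\log\log N\le C(\log N)^{-1/4}$. □

**Theorem 5.1** *Assume (A1) and (A2). For $\lambda\ge8$,*
$$|\{t\text{ admissible}:\Lambda(t)>\lambda\}|\le C\,(M/\alpha)^n(\log\lambda)^{-1/4}.$$
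*In particular, $\Lambda(t)<\infty$ for almost every admissible $t$.*

*Proof* Use the parametrization of Lemma 2.3 with $\delta=1$, this time retaining all perturbed solutions. For admissible $t$, the equation $\Phi(z)=t$ then implies $X(z,0)\in S(t)$.

Suppose that $\Lambda(t)>\lambda$. Choose $x$ and $v\in F(x)$ such that
$$u:=\operatorname{dist}(x,S(t))>\lambda\|R\|,\qquad R=R_t(x,v,1/\alpha).$$
The perturbed solution (2.1) has parameters $s=t+v/\alpha$ and $c=R$. By (2.4),
$$\|\Phi(s)-t\|\le2\|R\|<2u/\lambda,\qquad\|x-X(s,0)\|\le2\|R\|<u/2.$$
Since $X(\cdot,0)$ is nonexpansive, the definition of $u$ gives $t\notin\Phi(\mathbb B(s,u/2))$.

Both $u$ and the diameter of the admissible set are at most $\operatorname{diam}\Omega\le2M/\alpha$. Hence $s$ lies within $3M/\alpha$ of any fixed admissible point. After translation and rescaling by $3M/\alpha$, Lemma 5.1 applies with $N=\lambda/4$. □

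To show that the logarithm is necessary, we need a nonexpansive map whose image has measure zero but is exponentially dense in a sizable square. We use nested frames, as in Kaufman's construction of a singular map [19].

**Lemma 5.2** *For each integer $J\ge2$ there is a nonexpansive map $\Psi:\mathbb R^2\to\mathbb R^2$ with the following properties.*

(i) *$\Psi$ vanishes at $0$ and outside $(-1,1)^2$.*

(ii) *The image of $\Psi$ is a finite union of segments.*

(iii) *Every point of $[-\frac1{6J},\frac1{6J}]^2$ is within $2^{-J}$ of $\Psi([-1,1]^2)$.*

*Proof* For a square $Q$, let $Q^-$ be the concentric square scaled by $1-1/J$. Start with $[-1,1]^2$ at level $0$. The children of $Q$ are the four quarters of $Q^-$, and we label them by the four vectors in $\{\pm1\}^2$. Write $e_Q$ for the label of $Q$. A square of level $j\le J$ has half-side
$$h_j=(1-1/J)^j2^{-j}\ge2^{-j}/4.$$

Let $\chi_Q$ equal $1$ on $Q^-$ and $0$ outside $Q$. On the frame $Q\setminus Q^-$, let it be affine in the sup-norm distance to the center. It is $(J/h_j)$-Lipschitz. Define
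$$\Psi=\frac1{6J}\sum_{j=1}^J\ \sum_{Q\text{ of level }j}2^{-j}\chi_Q\,e_Q.$$
The frames have disjoint interiors, and only one summand varies on each. Thus $\|D\Psi\|\le4\sqrt2/6<1$ almost everywhere, and (ii) holds. Property (i) holds because the origin is a corner of each square of level $1$.

On the inner squares of level $J$, the map takes all values $\frac1{6J}\sum_{j\le J}2^{-j}e_j$ with $e_j\in\{\pm1\}^2$. These are the centers of the $4^J$ equal subsquares of $[-\frac1{6J},\frac1{6J}]^2$, which gives (iii). □

**Theorem 5.2** *Let $n\ge4$, $0<k\le1$ and $r\le M/(7\alpha)$. There is $c_n>0$ such that, for every sufficiently large $\lambda$, some problem in $\mathcal C$ satisfies*
$$\mathbb P\{\Lambda(t)>\lambda\}\ge c_n\Big(\frac{k^2M}{\alpha r}\Big)^2\frac1{(\log\lambda)^2}.$$
*Moreover, there is a single problem in $\mathcal C$, and a constant $c>0$, with $\mathbb P\{\Lambda(t)>\lambda\}\ge c(\log\lambda)^{-3}$ for all large $\lambda$. For this problem, $\mathbb E\Lambda^p=\infty$ for every $p>0$.*

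*Proof* Use (4.1) with $d=2$, and with $B$ and $a$ as in (4.4). Let $J=\lceil\log_2\lambda\rceil$, take $\Psi$ from Lemma 5.2, and set
$$\varphi(\xi)=\frac k2\xi-\frac a2\Psi\Big(\frac{k\xi}a\Big).$$
This map is $k$-Lipschitz and vanishes at $0$.

For $\sigma\in(-1,1)^2$, define $x_\sigma$ by $\pi x'_\sigma=2a\sigma/k$ and $x''_\sigma=a\sigma$, with all other coordinates zero. Both of its pairs lie on the line $\xi_2=k\xi_1/2$. Choosing the value $\mu\sigma_j(-k/2,1)$ of $B$ in the $j$th pair gives $v_\sigma\in F(x_\sigma)$ with $v'_\sigma=0$. By (4.2),
$$R_t(x_\sigma,v_\sigma,\theta)=\big(0,\ \tfrac a2\Psi(2\sigma)-t''\big).$$

Suppose that $\|t\|\le r$, that $\|t''\|_\infty\le a/(12J)$, and that $t''$ lies outside the null set $\frac a2\Psi(\mathbb R^2)$. By Lemma 5.2(iii), there is $\sigma\in[-\frac12,\frac12]^2$ for which this residual has norm at most $a2^{-J-1}$.

We claim that $\operatorname{dist}(x_\sigma,S(t))\ge a/k$. Suppose instead that $x\in S(t)$ and $\|x-x_\sigma\|<a/k$. Since $a/k\le\ell/(4\sqrt2)$, we have $\|x'\|<\ell$. The constraint $\|x'-t'\|\le2\ell$ is therefore inactive, and the multiplier of $x$ has $v'=0$. Consequently,
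$$\pi x'=2a\tilde\sigma/k,\qquad\tilde\sigma_j\in\operatorname{Sign}(x''_j-a\tilde\sigma_j),\quad j=1,2.$$
Since $\|\tilde\sigma-\sigma\|<1/2$, both $|\tilde\sigma_j|$ are smaller than $1$. Hence $x''=a\tilde\sigma$. Feasibility now gives $t''=\frac a2\Psi(2\tilde\sigma)$, a contradiction.

It follows that $\Lambda(t)\ge2^{J+1}/k>\lambda$. For large $J$, the set of these $t$ has probability at least $c_n(a/(Jr))^2$. Since $a=k^2M/(28\sqrt2\,\alpha)$, the first assertion follows.

For the second assertion, let $\Psi_i$ be the map of Lemma 5.2 with $J_i=4^i$. Let $z_i$ be the center of $[2^{-i},2^{1-i}]^2$, and put
$$\Psi(z)=\sum_{i\ge1}2^{-i-1}\Psi_i\big(2^{i+1}(z-z_i)\big).$$
The summands vanish outside disjoint open squares. So $\Psi$ is nonexpansive, vanishes at $0$, and has an image of measure zero. The argument above gives $\Lambda(t)>2^{J_i}$ for almost every $t$ with $\|t\|\le r$ and $\|t''\|_\infty\le a2^{-i-1}/(12J_i)$. For large $i$, this set has probability at least a constant times $4^{-i}J_i^{-2}=J_i^{-3}$. Choose the least $i$ with $2^{J_i}\ge\lambda$. □

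**Remark 5.1** Theorems 5.1 and 5.2 prove (1.5). At the test points in Theorems 4.1(ii) and 5.2, the residual does not depend on $\theta$. Both inequalities in (3.4) are then equalities, so these lower bounds also hold for $\big(\frac{2\theta\psi}{\theta-\psi}D_{t,\theta,\psi}\big)^{1/2}$ in place of the residual norm.

**Remark 5.2** For $k=0$, Theorem 3.1 gives $\mathbb E\Lambda^p<\infty$ for every problem in $\mathcal C$ and every $0<p<2$. By Theorem 5.2, in dimension at least four an arbitrarily slow motion of the constraint set can destroy all of these moments.
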